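# Limits of Quasi-Sparsity in High-Dimensional Private Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private convex empirical risk minimization (DP-ERM) when a few parameters dominate the solution. Greedy and thresholding methods pay a factor $\sqrt\tau$ to select $\tau$ coordinates, in line with known lower bounds. We show that for general convex losses the cost is linear in $\tau$. For $\tau$-sparse solutions in dimension $p\ge\tau^2$, we determine the minimax excess risk up to absolute constants, including its dependence on $\delta$. Once $p\ge\tau^3$, approximate privacy gains only a constant factor over pure privacy. For smooth objectives, we determine the minimax risk of every quasi-sparsity profile up to logarithmic factors. The rate $(n\epsilon)^{-2/3}$ of private greedy coordinate descent is already optimal for $(n\epsilon)^{1/3}$-sparse solutions. For solutions in an $\ell_q$ ball with $1/2\le q\le1$, the optimal rate is $(n\epsilon)^{-2/(2q+1)}$.

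## 1 Introduction

A model fitted to personal data can reveal that data, and differential privacy (DP) limits what it reveals. In DP-ERM (Chaudhuri et al., 2011), one privately approximates

$$w^*\in\operatorname*{argmin}_{w\in\mathbb R^p}\Big\{f(w)=\frac1n\sum_{i=1}^n\ell(w;d_i)\Big\},\tag{1}$$

where each loss is convex. The worst-case error grows polynomially with $p$ (Bassily et al., 2014), so guarantees in high dimension need structural assumptions.

Mangold et al. (2023) proposed private greedy coordinate descent (DP-GCD) for the unconstrained problem (1). They assume that each loss has bounded partial derivatives and that the average $f$ is smooth. For convex $f$, their bound is $\widetilde O((n\epsilon)^{-2/3})$. For strongly convex $f$, they also show a gain when $w^*$ is *quasi-sparse*, meaning that it has few large entries. We ask how much quasi-sparsity can improve the convex bound, for DP-GCD or any other algorithm.

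Existing techniques leave a polynomial gap. Suppose that $w^*$ is $\tau$-sparse with $\|w^*\|_1\le1$. Selecting a support with the exponential mechanism gives error of order $\tau\log(p)/(n\epsilon)$. Lower bounds for selecting $\tau$ coordinates give only $\sqrt\tau\log(p)/(n\epsilon)$. The second order is tempting, since $\tau$ greedy steps compose at cost $\sqrt\tau$, and since a factor $\sqrt\tau$ suffices when the support is known. We prove that the first order is the right one.

Our contributions are the following.

1. We construct smooth convex problems with a unique sparse minimizer, on which both sparse and dense private outputs fail (Theorem 4.1).
2. We find the minimax risk for $\tau$-sparse solutions, up to absolute constants, for all $p\ge\tau^2$ and $0\le\delta\le n^{-2}$ (Theorem 4.2).
3. We find the minimax risk for every quasi-sparsity profile, dimension and smoothness constant, up to logarithmic factors (Theorem 4.3).

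Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 discusses their scope. Full proofs are in the appendices.

## 2 Related Work

**DP-ERM in $\ell_1$ geometry.** On the $\ell_1$ ball, private Frank–Wolfe has nearly optimal error $\widetilde O((n\epsilon)^{-2/3})$ for smooth losses (Talwar et al., 2015). Without smoothness the rate is $\widetilde\Theta(\sqrt p/(n\epsilon))$ (Talwar et al., 2014; Asi et al., 2021). The corresponding lower bounds use solutions with about $(n\epsilon)^{2/3}$ and $p$ nonzero entries. We obtain both rates with the square roots of these numbers, which is optimal up to logarithms.

**DP learning with sparse solutions.** Kifer et al. (2012) select a support by the exponential mechanism and then optimize on it. Our upper bounds extend this scheme, using the coarse-to-fine idea of chaining (see Błasiok et al., 2019, for query release). Under restricted strong convexity and smoothness, noisy hard thresholding has per-coordinate error $\widetilde O(\sqrt\tau/(n\epsilon))$, and this is nearly optimal (Wang and Gu, 2019; Cai et al., 2021, 2023). The factor $\sqrt\tau\log p$ is also necessary for top-$\tau$ selection (Steinke and Ullman, 2017). Recent work treats sparse gradients (Ghazi et al., 2024), support recovery (Gu and Cai, 2026) and sparse covariance estimation (Kumar et al., 2026). We know of no published lower bound for our problem that grows faster than $\sqrt\tau$, up to logarithms.

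**Lower bound techniques.** We use fingerprinting (Bun et al., 2014) with a beta prior (Steinke and Ullman, 2017), argued through the posterior mean as in Narayanan (2024). Repeating data to capture $\epsilon$ and $\delta$ comes from Bassily et al. (2014) and Steinke and Ullman (2016). Losses indexed by a random half of an exponentially large code appear in Feldman (2016). We also use the principle that private algorithms cannot overfit (Bassily et al., 2016), and expanding set systems like those of Buhrman et al. (2002). Our contribution is a loss that combines these tools so as to cover every possible output.

## 3 Preliminaries

**Notation.** We write $|w|_{(k)}$ for the $k$-th largest modulus of an entry of $w$, and $\operatorname{dist}_1$ for $\ell_1$ distance. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. Tildes also hide powers of $\log(p/\delta)$.

**Regularity assumptions.** We identify a record with its loss, which can be any convex differentiable function with $\|\nabla\ell\|_\infty\le L$. The objective is $M$-smooth if, for all $v,w$,

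$$f(w)\le f(v)+\langle\nabla f(v),w-v\rangle+\tfrac M2\|w-v\|_2^2.$$

These are the assumptions of Mangold et al. (2023) with equal constants across coordinates. The value $M=\infty$ imposes no smoothness.

**Quasi-sparsity.** Following the same authors, a vector is $(\alpha,\tau)$-quasi-sparse if at most $\tau$ of its entries exceed $\alpha$ in modulus. We call a compact set $\mathcal W\subset\mathbb R^p$ a *solution class* if it is stable under permuting entries, changing their signs and reducing their moduli. Its *profile* is

$$\alpha_k=\max_{w\in\mathcal W}|w|_{(k)},\qquad k\in[p].$$

Thus $\alpha_k$ is the least $\alpha$ for which all members of $\mathcal W$ are $(\alpha,k-1)$-quasi-sparse.

**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for all events $E$ and all datasets $D,D'$ differing in one record. If they differ in at most $t$ records and $\varphi$ takes values in $[0,1]$, then

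$$\mathbb E\varphi(\mathcal A(D))\le e^{t\epsilon}\big(\mathbb E\varphi(\mathcal A(D'))+t\delta\big).\tag{2}$$

Given scores of sensitivity $\sigma$ on a finite set $V$, the $\epsilon$-DP exponential mechanism returns an element whose expected score is within $2\sigma\log|V|/\epsilon$ of the minimum. See Dwork and Roth (2014) for background and composition theorems.

**Minimax risk.** We define

$$\operatorname{Risk}(\mathcal W,M)=\inf_{\mathcal A}\sup_D\ \big(\mathbb Ef(\mathcal A(D))-\min f\big).$$

The infimum is over algorithms that are $(\epsilon,\delta)$-DP on all datasets of size $n$. They may output any vector of $\mathbb R^p$. The supremum is over datasets whose objective is $M$-smooth and has a minimizer in $\mathcal W$.

Throughout, we assume that $0<\epsilon\le1$, that $0\le\delta\le n^{-2}$, and that $n\epsilon$ and $p$ exceed a sufficiently large absolute constant. We set

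$$\lambda=\frac{L}{n\epsilon}.$$

## 4 Optimal Utility on Sparse and Quasi-Sparse Problems

### 4.1 The Hard Instance

The construction depends on positive integers $\tau,m,g$ and a radius $R>0$. Set

$$N=mg,\qquad \eta=\tfrac1{100},\qquad p_0=\big\lceil(\tau+m^2g)\,e^{C_1(1+N/\tau)}\big\rceil,$$

where $C_1$ is a large absolute constant. Lemma A.1 provides a public family $\mathcal C$ of $\tau$-subsets of $[p_0]$, called *codewords*. Each $S\in\mathcal C$ gives a probability vector $v_S=\mathbf 1_S/\tau$.

There are $N$ informative records, split into $m$ groups of size $g$. Let $a(i)$ be the group of record $i$. We draw:

- biases $\beta_1,\dots,\beta_{p_0}$, independent and uniform on $[0,1]$;
- for each group $a$, a vector $x_a\in\{0,1\}^{p_0}$, with all $x_{aj}\sim\operatorname{Bernoulli}(\beta_j)$ independent given $\beta$;
- for each record $i$ and codeword $S$, an independent fair bit $y_{iS}$.

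Record $i$ *accepts* $S$ if $y_{iS}=0$ and $\langle x_{a(i)},v_S\rangle\le\eta$. Let $P_i$ be the convex hull of the accepted $v_S$, or $\{0\}$ if there are none. The loss of record $i$ is $\ell_{P_i}$, where

$$\ell_P(w)=L\min_{z\in P}\sum_{j=1}^ph(w_j-Rz_j).\tag{3}$$

Here vectors are padded with zeros, and $h$ is the Huber function of width $\rho=\eta R/p_0$. That is, $h(t)=t^2/(2\rho)$ for $|t|\le\rho$, and $h(t)=|t|-\rho/2$ otherwise. So $\ell_P$ is a smoothed $\ell_1$ distance to $RP$.

**Theorem 4.1.** *Suppose that $N\le n\epsilon/2$, $g\le\frac14\log(1/\delta)$ and $p\ge p_0$. Let $M\in(0,\infty]$. For every $(\epsilon,\delta)$-DP algorithm $\mathcal A$, there is a dataset $D^*$ such that:*

1. *its objective $f$ is $M$-smooth and has a unique minimizer;*
2. *this minimizer has $\tau$ entries equal to $R/\tau$ and all others zero;*
3. $\mathbb Ef(\mathcal A(D^*))-\min f\gtrsim\min\{N\lambda R,\ MR^2/p_0\}.$

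*Sketch of proof.* (Full proof in Appendix A.) The family is so large that, with high probability, all records accept a common codeword. Split the algorithm's output into large and small entries. By expansion, the large entries can be attributed to specific codewords. A private algorithm cannot choose these so as to avoid the bits $y_{iS}$. The small entries have small Euclidean norm, so fingerprinting prevents them from avoiding the ones in the vectors $x_a$. A constant fraction of the output's mass is therefore penalized. ∎

### 4.2 Sparse Problems

Let $\mathcal W_{\tau,R}$ be the set of $\tau$-sparse vectors of $\ell_1$ norm at most $R$.

**Theorem 4.2.** *Let $p\ge\tau^2$ and $\Lambda=\min\{\tau,\log(1/\delta)\}$. Then*

$$\operatorname{Risk}(\mathcal W_{\tau,R},\infty)\asymp LR\min\Big\{1,\ \frac{\tau}{n\epsilon}\log\frac{ep\Lambda}{\tau^2}\Big\}.$$

*Sketch of proof.* (Full proof in Appendices A.3 and B.2.) For the lower bound, take $N$ as large as Theorem 4.1 permits. For the upper bound, select $\tau$ blocks of coordinates, then solve the dense problem on their union. ∎

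**Discussion of the bound.** For $p\ge\tau^3$, the risk is of order $LR\min\{1,\tau\log(p)/(n\epsilon)\}$ for every admissible $\delta$, including $\delta=0$. At $p=\tau^2$, a factor $\log\log(1/\delta)$ appears, until $\log(1/\delta)$ reaches $\tau$. Taking $\tau=\lfloor\sqrt p\rfloor$ shows that $\sqrt p$-sparse solutions are as hard as dense ones, up to logarithms.

### 4.3 Quasi-Sparse Problems

For $M<\infty$ and a profile $(\alpha_k)$, define

$$\nu(r)=\min\big\{n\epsilon,\ \sqrt p,\ 1+(Mr/\lambda)^{1/3}\big\},$$

$$\Psi=\max_{k\in[p]}\ \min\big\{Mk\alpha_k^2,\ \ \lambda k^2\alpha_k,\ \ \lambda k\alpha_k\,\nu(k\alpha_k)\big\}.$$

The three terms price three ways of handling $k$ entries of size $\alpha_k$. One can ignore them, select them jointly, or treat them as an arbitrary point of an $\ell_1$ ball. The next theorem shows that the cheapest of these, at the hardest scale, determines the risk.

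**Theorem 4.3.** *Let $\delta>0$ and $M<\infty$. For every solution class $\mathcal W$,*

$$\Psi\ \lesssim\ \operatorname{Risk}(\mathcal W,M)\ \lesssim\ \Psi\,\log^3(p)\log(p/\delta).$$

*The algorithm attaining the upper bound depends on $\mathcal W$ only through the number $\Psi$.*

*Sketch of proof.* (Full proof in Appendices A.3 and B.3.) The lower bound applies Theorem 4.1 at one scale. The algorithm selects increments with $1,2,4,\dots$ nonzero entries, scoring each by its best completion. The sensitivity decreases as the number of candidates grows. A last step optimizes over a small $\ell_1$ ball. ∎

**Corollary 4.4.** *Let $L=M=1$, $\delta>0$ and $p\ge(n\epsilon)^{2/3}$.*

1. *For $\mathcal W_{\tau,1}$, the minimax risk is $\widetilde\Theta\big(\min\{\tau/(n\epsilon),(n\epsilon)^{-2/3}\}\big)$.*
2. *For the unit $\ell_q$ ball, it is $\widetilde\Theta\big((n\epsilon)^{-2/(2q+1)}\big)$ if $\frac12\le q\le1$, and $\widetilde\Theta(1/(n\epsilon))$ if $0<q\le\frac12$.*

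*Proof.* In both cases $k\alpha_k\le1$, so $\nu(k\alpha_k)\asymp1+(k\alpha_k/\lambda)^{1/3}$.

For the first class, $\alpha_k=1/k$ when $k\le\tau$, and $\alpha_k=0$ otherwise. Hence $\Psi\asymp\max_{k\le\tau}\min\{1/k,\lambda k,\lambda^{2/3}\}\asymp\min\{\lambda\tau,\lambda^{2/3}\}$.

For the second, $\alpha_k=k^{-1/q}$. If $q\le1/2$, then $\lambda k^2\alpha_k\le\lambda$, and $k=1$ gives $\Psi\asymp\lambda$. If $q\ge1/2$, the second term of $\Psi$ is nondecreasing in $k$ and the third is nonincreasing. At $k\asymp\lambda^{-q/(2q+1)}$, both are of order $\lambda^{2/(2q+1)}$. The first term is then of the larger order $\lambda^{(2-q)/(2q+1)}$. ∎

**Consequences for DP-GCD.** If the cost of sparsity were $\sqrt\tau$, the convex bound of Mangold et al. (2023) could be improved for all $\tau\ll(n\epsilon)^{2/3}$. In fact, improvement stops at $\tau\asymp(n\epsilon)^{1/3}$. Likewise, a square-root cost would give the rate $1/(n\epsilon)$ for all $q\le2/3$. The true threshold is $q=1/2$, and the exponent at $q=2/3$ is $6/7$.

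**Remark 4.5.** The convex bound for DP-GCD uses the $\ell_1$ radius of the initial level set, which can greatly exceed $\|w^*\|_1$. Our instances control this radius too. When $p=p_0$, each nonzero loss satisfies $\ell_P(0)\le LR$ and $\ell_P(w)\ge L(\|w\|_1-2R)$. Thus $f(w)\le f(0)$ implies $\|w\|_1\le3R$. With $L=M=R=g=1$ and $\tau=m\asymp(n\epsilon)^{1/3}$, Theorem 4.1 gives the lower bound $(n\epsilon)^{-2/3}$ with a bounded level set.

## 5 Conclusion and Discussion

We determined how much a sparse or quasi-sparse solution helps in convex DP-ERM. Approximate privacy reduces the cost of $p$ dense parameters to $\sqrt p$. It gives no comparable saving on $\tau$ parameters whose positions are unknown.

The results have three limitations. First, the hard losses have exponentially long descriptions. Only their average is $M$-smooth, which is what the analysis of DP-GCD requires, and individual losses have larger constants. Our lower bounds therefore do not cover generalized linear models or a common smoothness bound $M$ on each record. Second, our algorithms enumerate supports and are not efficient. Third, Theorem 4.3 leaves a logarithmic gap.

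## Appendix A: Proof of the Lower Bounds

We first construct the codewords, then prove Theorem 4.1, and finally choose its parameters. We keep the notation of Section 4.1 and set $K=\tau+10^5m^2g$.

### A.1 Code Lemma

**Lemma A.1.** *If $C_1$ is large enough, there is a family $\mathcal C$ of $\tau$-subsets of $[p_0]$ with the following properties.*

*(a) For every $H\subset[p_0]$ with $|H|\le K$, there is a map $\phi_H:H\to\mathcal C$ such that every $S\in\mathcal C$ satisfies*

$$\big|\{j\in S\cap H:\phi_H(j)\ne S\}\big|\le\eta\tau.$$

*(b) With probability at least $1-\eta$ over $(\beta,x,y)$, some codeword is accepted by all $N$ records.*

*Proof.* Let $\xi=10^{-3}$. Define $\theta\in(0,1)$, $Q$ and $s$ by

$$m2^\tau\theta^{\eta\tau}=\xi,\qquad Q=\big\lceil2^N(4/\theta)^\tau/\xi\big\rceil,\qquad s=\big\lceil2K/(\eta\tau)\big\rceil.$$

Then $\log(1/\theta)=O(1+N/\tau)$, $\log Q=O(\tau+N)$ and $s\tau\le201K$. For $C_1$ large enough, it follows that

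$$\theta p_0\ge4\tau/\xi,\qquad Q\,2^\tau(s\tau/p_0)^{\eta\tau/2}\le\xi/2.\tag{4}$$

In particular, $s\tau\le p_0$. Draw $Q$ independent uniform $\tau$-subsets of $[p_0]$.

*Expansion.* Fix $t\le s$ of these sets and reveal their elements one at a time. Given the past, an element repeats an earlier one with probability at most $(t-1)\tau/(p_0-\tau)\le s\tau/p_0$. So more than $\eta t\tau/2$ repeats occur with probability at most $2^{t\tau}(s\tau/p_0)^{\eta t\tau/2}$. By (4) and a union bound, the following holds except with probability $\sum_{t\ge1}(\xi/2)^t\le\xi$:

$$\text{any }t\le s\text{ codewords cover at least }(1-\eta/2)t\tau\text{ coordinates.}\tag{5}$$

*Expansion implies (a).* Let $\mathcal L=\{S:|S\cap H|>\eta\tau\}$. Any $s$ members of $\mathcal L$ would cover fewer than $K+(1-\eta)s\tau\le(1-\eta/2)s\tau$ coordinates. Hence $|\mathcal L|<s$.

By (5), any $t$ members of $\mathcal L$ cover at least $2(1-\eta/2)t\tau-t\tau=(1-\eta)t\tau$ coordinates exactly once. One of them therefore has at least $(1-\eta)\tau$ coordinates that belong to none of the others. Starting from $\mathcal L$, assign these coordinates to that member, delete the member, and repeat. No coordinate is assigned twice.

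Let $\phi_H(j)$ be the codeword to which $j$ was assigned, or an arbitrary codeword if there is none. Property (a) holds for $S\in\mathcal L$ by construction. It holds for $S\notin\mathcal L$ because $|S\cap H|\le\eta\tau$.

*Acceptance.* Let $G=\{j:\beta_j\le\theta\}$. By Chebyshev's inequality and (4), $|G|\ge\theta p_0/2$ except with probability $4/(\theta p_0)\le\xi$. Condition on such a $\beta$. A codeword lies in $G$ with probability at least $((|G|-\tau)/p_0)^\tau\ge(\theta/4)^\tau$. Independently, its $N$ bits $y_{iS}$ all vanish with probability $2^{-N}$. So some codeword has both properties, except with probability $e^{-1/\xi}\le\xi$.

Take the first such codeword $S$. Its choice is independent of $x$ given $\beta$. Hence

$$\Pr\big[\exists a:\langle x_a,v_S\rangle>\eta\big]\le m2^\tau\theta^{\eta\tau}=\xi.$$

The event in (b) thus fails with probability at most $3\xi$, averaged over the family. By Markov's inequality, the family violates (b) with probability at most $3\xi/\eta=0.3$. Some family therefore satisfies both (5) and (b). ∎

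### A.2 Proof of Theorem 4.1

**Step 1: the datasets.** The function $\ell_P$ in (3) is convex, as a partial minimum of a jointly convex function. It is nonnegative and vanishes exactly on $RP$. Suppose that $z$ attains the minimum at $v$, and let $\gamma_j=Lh'(v_j-Rz_j)$. Using the same $z$ at $w$ gives

$$\ell_P(w)\le\ell_P(v)+\langle\gamma,w-v\rangle+\tfrac{L}{2\rho}\|w-v\|_2^2.$$

Together with convexity, this shows that $\ell_P$ is differentiable and $(L/\rho)$-smooth, with $\|\nabla\ell_P\|_\infty\le L$.

Let $\kappa=\lfloor1/\epsilon\rfloor$, so that $\kappa N\le n/2$. The dataset $D$ contains $\kappa$ copies of each $\ell_{P_i}$ and is completed with zero losses.

Let $\mathcal G$ be the event of Lemma A.1(b). On $\mathcal G$, choose a codeword $S^*$ accepted by all records. Form $D^*$ from $D$ by replacing one zero loss with $\ell_{\{v_{S^*}\}}$, and let $f$ be the objective of $D^*$. Then $f$ is nonnegative and vanishes only at $Rv_{S^*}$. Its smoothness constant is at most

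$$\frac{(\kappa N+1)L}{n\rho}\le M_0:=\frac{200N\lambda p_0}{R}.$$

**Step 2: a lower bound on the objective.** Given $w\in\mathbb R^p$, let $\bar w=(w_1,\dots,w_{p_0})/R$. Let $z$ be an $\ell_1$-nearest point to $\bar w$ in the probability simplex, chosen by a fixed measurable rule. Define

$$H=\{j:z_j>1/K\},\qquad u_j=z_j\mathbf 1_{j\notin H}.$$

These objects depend only on $w$. They satisfy $|H|\le K$ and $\|u\|_2^2\le1/K$. For each record $i$, define $\psi_i\in\{0,1\}^{p_0}$ by

$$\psi_{ij}=\begin{cases}y_{i,\phi_H(j)}&\text{if }j\in H,\\ x_{a(i),j}&\text{if }j\notin H,\end{cases}\qquad\text{and set}\qquad Z(w)=\frac1N\sum_{i=1}^N\langle\psi_i,z\rangle\in[0,1].$$

Suppose that record $i$ accepts $S$. Since $y_{iS}=0$, Lemma A.1(a) shows that $H$ contributes at most $\eta$ to $\langle\psi_i,v_S\rangle$. The other coordinates contribute at most $\langle x_{a(i)},v_S\rangle\le\eta$. Therefore $\langle\psi_i,\cdot\rangle\le2\eta$ on $P_i$, and

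$$\operatorname{dist}_1(z,P_i)\ge\langle\psi_i,z\rangle-2\eta.$$

On $\mathcal G$, the set $P_i$ lies in the simplex, so $\operatorname{dist}_1(z,P_i)\le2\operatorname{dist}_1(\bar w,P_i)$. Using $h(t)\ge|t|-\rho/2$ on the first $p_0$ coordinates and $h\ge0$ on the others,

$$\ell_{P_i}(w)\ge LR\big(\operatorname{dist}_1(\bar w,P_i)-\eta/2\big)\ge\tfrac{LR}2\big(\langle\psi_i,z\rangle-3\eta\big).$$

Since $f\ge0$ and $\kappa\ge1/(2\epsilon)$, we obtain on $\mathcal G$ that

$$f(w)\ge\tfrac14N\lambda R\,\big(Z(w)-3\eta\big)\qquad\text{for all }w.\tag{6}$$

In Steps 3 and 4, $w=\mathcal A(D)$, and expectations are over both the instance and the algorithm. Put $\delta'=\kappa ge^g\delta$. Our assumptions give $m\delta'\le n\delta^{3/4}\le n^{-1/2}$.

**Step 3: large entries.** Let $z(H)=\sum_{j\in H}z_j$ and $A_i=\sum_{j\in H}z_jy_{i,\phi_H(j)}$. Complementing all the bits $y_{iS}$ of record $i$ changes at most $\kappa$ losses of $D$ and preserves the law of the instance.

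For a fixed instance, apply (2) to this change, with the function $\varphi(w)=\sum_{j\in H}z_j(1-y_{i,\phi_H(j)})$. This function is $A_i$ for the complemented instance. Averaging over instances gives $\mathbb E[z(H)-A_i]\le e\,\mathbb EA_i+\delta'$. Hence

$$\mathbb EA_i\ge\tfrac14\mathbb Ez(H)-\delta'.\tag{7}$$

**Step 4: small entries.** Let $T_a=\langle u,\beta-x_a\rangle\le1$. Replacing $x_a$ by an independent copy given $\beta$ changes at most $\kappa g$ losses. Let $u'$ be the vector of small entries obtained from the modified dataset. It is independent of $x_a$ given $\beta$, so Hoeffding's inequality gives

$$\Pr[\langle u',\beta-x_a\rangle>t]\le e^{-2Kt^2}.$$

By (2), $\Pr[T_a>t]\le e^{g-2Kt^2}+\delta'$. Integrate over $[0,1]$, using the trivial bound for $t\le\sqrt{g/(2K)}$:

$$\mathbb ET_a\le\sqrt{g/(2K)}+\int_0^\infty e^{-2Kt^2}dt+\delta'\le2\sqrt{g/K}+\delta'.$$

Let $\bar x=\frac1m\sum_ax_a$. Under the uniform prior, $\mathbb E[\beta_j\mid x,y]=(m\bar x_j+1)/(m+2)$. Moreover, $u$ is independent of $\beta$ given $(x,y)$. Thus

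$$\frac1m\sum_a\mathbb ET_a=\frac{\mathbb E\|u\|_1-2\,\mathbb E\langle u,\bar x\rangle}{m+2}.$$

Since $m+2\le3m$, we conclude that

$$\mathbb E\langle u,\bar x\rangle\ge\tfrac12\mathbb E\|u\|_1-3m\sqrt{g/K}-\tfrac32m\delta'.\tag{8}$$

**Step 5: conclusion.** We have $Z=\frac1N\sum_iA_i+\langle u,\bar x\rangle$ and $z(H)+\|u\|_1=1$. By (7), (8) and the choice of $K$,

$$\mathbb EZ(\mathcal A(D))\ge\tfrac14-0.01-\tfrac52n^{-1/2}\ge0.23.$$

As $Z\le1$ and $\Pr[\mathcal G]\ge0.99$, some instance in $\mathcal G$ has $\mathbb EZ(\mathcal A(D))\ge0.22$, where the expectation is now over the algorithm alone. Fix this instance. The datasets $D$ and $D^*$ are neighbors, so

$$\mathbb EZ(\mathcal A(D^*))\ge(0.22-\delta)/e\ge0.08.$$

By (6), $\mathbb Ef(\mathcal A(D^*))\ge N\lambda R/80$.

The same argument applies when all losses are multiplied by $\min\{1,M/M_0\}$. The objective is then $M$-smooth, and the excess risk is at least $\frac1{80}\min\{N\lambda R,\ MR^2/(200p_0)\}$. ∎

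### A.3 Choice of Parameters

Below, $c>0$ is a sufficiently small absolute constant.

**Lower bound of Theorem 4.2.** Let $B=\log(ep\Lambda/\tau^2)\ge1$ and $X=c\min\{n\epsilon,\tau B\}$. If $X\le1$, take $m=g=1$. Otherwise take

$$g=\max\big\{1,\lfloor\min\{\Lambda/4,X\}\rfloor\big\},\qquad m=\lfloor X/g\rfloor.$$

In both cases, $X/2\le N\le\max\{1,X\}\le n\epsilon/2$ and $g\le\frac14\log(1/\delta)$. Using $\Lambda\le\tau$,

$$m^2g=N^2/g\le1+\max\{8X^2/\Lambda,\ 2X\}\le1+8cB^2\tau^2/\Lambda=1+8cB^2e^{1-B}p.$$

Also $N/\tau\le1+cB$ and $\tau\le\sqrt p$. For $cC_1\le1/4$, we get

$$(\tau+m^2g)e^{C_1(1+N/\tau)}\le e^{2C_1+B/4}\big(2\sqrt p+8cB^2e^{1-B}p\big).$$

The first term is $O(p^{3/4})$, because $e^B\le ep$. The second is at most $p/2$ for small $c$, because $B^2e^{-3B/4}$ is bounded. Hence $p_0\le p$. Theorem 4.1 gives risk $\gtrsim X\lambda R$. ∎

**Lower bound of Theorem 4.3.** Fix $k$ with $\alpha_k>0$, and let $r=k\alpha_k$. Take

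$$\tau=\lceil ck\rceil,\qquad m=\big\lceil c\min\{k,\nu(r)\}\big\rceil,\qquad g=1,\qquad R=\tau\alpha_k\asymp r.$$

Since $\tau\le k$, the minimizer in Theorem 4.1 belongs to $\mathcal W$. Since $m\le\tau$, we have $p_0\le\lceil e^{2C_1}(\tau+m^2)\rceil$. The bounds $k\le p$ and $\nu(r)\le\min\{\sqrt p,n\epsilon\}$ give $p_0\le p$ and $N\le n\epsilon/2$. The risk is therefore at least a constant times

$$\min\{m\lambda r,\ Mr^2/k,\ Mr^2/m^2\}.$$

The last term can be dropped. If $Mr\ge\lambda$, then $m^3\lesssim Mr/\lambda$, so it is at least a constant times the first. Otherwise $m=1$, and it is at least the second. What remains is, up to a constant, the $k$-th term in the definition of $\Psi$. ∎

## Appendix B: Proof of the Upper Bounds

### B.1 Optimization on an $\ell_1$ Ball

The next lemma collects known methods (Bassily et al., 2014; Talwar et al., 2014, 2015). We recall the arguments to confirm that only $f$ needs to be smooth.

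**Lemma B.1.** *Let $\mathcal B$ be an $\ell_1$ ball of radius $r$ in $d$ of the coordinates, with any center, and let $\iota=\log(2d)\sqrt{\log(1/\delta)}$. For each quantity below, there is an $(\epsilon,\delta)$-DP algorithm whose expected excess over $\min_{\mathcal B}f$ is at most a constant times that quantity:*

$$\text{(i) }Lr,\qquad\text{(ii) }d\lambda r,\qquad\text{(iii) }\iota\sqrt d\,\lambda r,\qquad\text{(iv) }\iota\lambda r\big(1+(Mr/\lambda)^{1/3}\big).$$

*Parts (iii) and (iv) assume $\delta>0$. The error bound in (iv) assumes that $f$ is $M$-smooth.*

*Proof.* (i) Output the center $w_0$.

(ii) Sample from $\mathcal B$ with density proportional to $e^{-\gamma f}$, where $\gamma=1/(4\lambda r)$. This is $\epsilon$-DP, because $f-f(w_0)$ has sensitivity $2Lr/n$ on $\mathcal B$. Let $I(\gamma)=\int_{\mathcal B}e^{-\gamma(f-\min_{\mathcal B}f)}$. Contracting $\mathcal B$ toward a minimizer and using convexity gives $I(t\gamma)\ge t^{-d}I(\gamma)$ for $t\ge1$. Differentiating at $t=1$ bounds the expected excess by $d/\gamma$.

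(iii) Run $T=n^2$ steps of entropic mirror descent on the weights of the $2d$ vertices. The restricted gradient has $\ell_2$ sensitivity $2L\sqrt d/n$. Gaussian noise of standard deviation $\sigma=O(\lambda\sqrt{Td\log(1/\delta)})$ therefore ensures privacy (Bun and Steinke, 2016). With unbiased gradients satisfying $\mathbb E\|\widetilde\nabla\|_\infty^2\le\Gamma^2$, the averaged iterate has expected excess $O(r\Gamma\sqrt{\log(2d)/T})$ (Nemirovski et al., 2009). Here $\Gamma^2=O(L^2+\sigma^2\log(2d))$, which gives (iii).

(iv) Run $T$ Frank–Wolfe steps of sizes $\gamma_t=2/(t+2)$. Choose each vertex by the exponential mechanism with budget $\epsilon/\sqrt{8T\log(1/\delta)}$. Advanced composition gives privacy. Each linear minimization has expected error at most $\zeta=O(\iota\lambda r\sqrt T)$. By convexity and smoothness, the expected excess $\Delta_t$ satisfies

$$\Delta_{t+1}\le(1-\gamma_t)\Delta_t+\gamma_t\zeta+2\gamma_t^2Mr^2.$$

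Induction gives $\Delta_T\le\zeta+8Mr^2/(T+2)$. Take $T=\lceil(Mr/\lambda)^{2/3}\rceil$. ∎

### B.2 Upper Bound of Theorem 4.2

The output $0$ has excess risk at most $LR$, so we may assume $\tau\le n$. Let $b=\max\{1,\lfloor\tau/\Lambda^3\rfloor\}$. Partition $[p]$ into $\lceil p/b\rceil$ blocks of size at most $b$. There are at most $(2ep/(b\tau))^\tau$ unions $U$ of $\tau$ blocks, and one of them contains the support of $w^*$.

Select $U$ by the exponential mechanism with budget $\epsilon/2$ and score

$$\min\{f(w):\operatorname{supp}(w)\subset U,\ \|w\|_1\le R\}-f(0).$$

This score has sensitivity $2LR/n$. Since $b\ge\tau/(2\Lambda^3)$ and $p\ge\tau^2$, the expected cost of the selection is

$$O\Big(\lambda R\tau\log\frac{4ep\Lambda^3}{\tau^2}\Big)=O\Big(\lambda R\tau\log\frac{ep\Lambda}{\tau^2}\Big).$$

Then apply Lemma B.1 with budget $(\epsilon/2,\delta)$ in dimension $d=|U|\le\tau b$. If $b=1$, part (ii) costs $O(\tau\lambda R)$. If $b>1$, then $\Lambda=\log(1/\delta)$, $d\le\tau^2/\Lambda^3$ and $\log(2d)\le\log(2n^2)\le2\Lambda$. Part (iii) then also costs $O(\tau\lambda R)$. ∎

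### B.3 Upper Bound of Theorem 4.3

If $\Psi=0$, then $\mathcal W=\{0\}$, so assume $\Psi>0$. Let $J=\lfloor\log_2p\rfloor+1$. Let $r_*$ be the unique solution of $\lambda r\nu(r)=\Psi$, and put $r_k=\Psi/(\lambda k)$. Let $\mathcal K$ be the set of $k\in\{1,2,4,\dots\}$ with $r_k>r_*$. This condition means $k<\nu(r_*)$, so $|\mathcal K|\le J$.

For $k\in\mathcal K$, let $V_k$ be the set of $k$-sparse vectors whose entries are integer multiples of $r_k/(kn)$, of modulus at most $r_k/k$. Its members have $\ell_1$ norm at most $r_k$, and $\log|V_k|=O(k\log(np))$.

**The algorithm.** Start from $w=0$. For $k\in\mathcal K$ in increasing order, select $v\in V_k$ by the exponential mechanism with budget $\epsilon/(2J)$ and score

$$s_k(v)=\min\Big\{f\Big(w+v+\sum_{l\in\mathcal K,\,l>k}v_l+t\Big):v_l\in V_l,\ \|t\|_1\le Jr_*\Big\}-f(w),$$

then replace $w$ by $w+v$. Finally, optimize over the $\ell_1$ ball of radius $Jr_*$ around $w$ with budget $(\epsilon/2,\delta)$, using the best of parts (i), (iii) and (iv) of Lemma B.1.

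**Privacy.** Every point in the definition of $s_k$ is within $\ell_1$ distance $2r_k+Jr_*\le(J+2)r_k$ of $w$. So $s_k$ has sensitivity at most $2L(J+2)r_k/n$, and we calibrate the mechanism to this value. Basic composition gives $(\epsilon,\delta)$-DP.

**Approximation.** Write $w^*=\sum_ku_k$ over the $J$ powers of two $k\le p$, where $u_k$ keeps the entries ranked $k$ to $2k-1$ in modulus. Then $u_k$ is $k$-sparse and $\|u_k\|_\infty\le\alpha_k$. By the definition of $\Psi$, we can assign each $k$ to one of three cases.

1. If $Mk\alpha_k^2\le\Psi$, discard $u_k$. The supports are disjoint and $\nabla f(w^*)=0$. By smoothness, discarding all such terms raises $f$ by at most $J\Psi/2$.
2. If $k\alpha_k\le r_*$, add $u_k$ to $t$. The resulting vector satisfies $\|t\|_1\le Jr_*$.
3. Otherwise $r_*<k\alpha_k\le r_k$, so $k\in\mathcal K$. Round $u_k$ toward zero to an element of $V_k$. This changes $f$ by at most $Lr_k/n\le\Psi/k$.

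Use $v_k=0$ for the remaining $k\in\mathcal K$. Before any selection, the best attainable value is thus at most $\min f+(J/2+2)\Psi$.

**Utility.** The selection at level $k$ raises the best attainable value by $s_k(v)-\min s_k$. In expectation, this is

$$O\big(J^2\lambda r_k\cdot k\log(np)\big)=O\big(J^2\Psi\log(np)\big).$$

Since $\nu(Jr_*)\le J^{1/3}\nu(r_*)$, the last step costs $O(\iota\lambda Jr_*\nu(Jr_*))=O(\iota J^{4/3}\Psi)$. Summing these terms and using $\delta\le n^{-2}$ gives the bound $O(\Psi\log^3(p)\log(p/\delta))$. ∎
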